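\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of a Necessary and Sufficient Condition for Universal Connectedness of Integer Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An integer linear system asks for a vector $x \in \{0,1,\dots,d\}^n$ with $Ax \ge b$.
Its solution graph joins two solutions when they differ in exactly one coordinate.
Shigenobu and Kamiyama proved that if this graph is connected for every $b$,
then $A$ has no submatrix with a certain cyclic sign pattern.
They also proved the converse for matrices with at most three rows, with at most two columns, or of size $4 \times 3$,
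and they asked whether it always holds.
We give short self-contained proofs of both theorems.
Our proof of the converse works for matrices of every size, and so it answers their question affirmatively.
It also shows that, when the pattern is absent,
any two solutions are joined by a path whose length is their Hamming distance.
\end{abstract}

\section{Introduction}

An integer linear system is specified by a real $m \times n$ matrix $A$, a real vector $b$, and a positive integer $d$.
Its feasible solutions are the vectors $x \in \{0,1,\dots,d\}^n$ satisfying $Ax \ge b$.
They are the vertices of the solution graph, in which an edge corresponds to changing the value of one variable.
The matrix $A$ is called universally connected if this graph is connected for every $b$.

Which matrices are universally connected?
Kimura and Suzuki~\cite{KS21}, building on work of Kimura and Makino~\cite{KM16},
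showed that it is sufficient for the columns of $A$ to admit a so-called elimination ordering.
Shigenobu and Kamiyama~\cite{SK23} showed that this condition is necessary when $m \le 3$ or $n \le 2$,
and that it is not necessary for any other size.
In~\cite{SK25}, they introduced forbidden patterns and proved two theorems.
The first says that a universally connected matrix has no forbidden pattern.
The second gives the converse when $m \le 3$, $n \le 2$, or $(m,n) = (4,3)$.
They left the converse for the remaining sizes as an open problem.

To our knowledge, the proofs in~\cite{SK25} are the only earlier proofs of these theorems.
Both go through elimination orderings.
The first imports from~\cite{SK23} the case of two rows and a lemma for restoring deleted columns.
The second uses the theorem of Kimura and Suzuki and a long case analysis of $4 \times 3$ sign patterns.

The aim of this paper is to prove both theorems directly from the definitions,
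with no restriction on the size in the second one.
For necessity, we normalize the signs of the columns and find a set of variables
in which the number of non-zero values can be zero, can be at least two, but cannot be one.
This one argument covers patterns of all sizes, and no column has to be deleted.
For sufficiency, the main idea is to order the variables \emph{after} the two solutions have been given.
We want every inequality to receive all the changes that increase its left-hand side
before any change that decreases it.
A cycle among these requirements yields a forbidden pattern,
and if there is no cycle, then a topological ordering meets all of them.

Several ingredients come from earlier work.
The two solutions and the right-hand side in Section~\ref{section:necessary} are a normalized form
of those used in~\cite{SK23,SK25} for patterns with at least three rows,
and Lemma~\ref{lem:shortest}(ii) is the counterpart of \cite[Lemma~4]{SK25}.
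Negation of columns is used in \cite[Lemma~2.2]{KS21}.
The path in Section~\ref{section:sufficient} generalizes the three-step path
found for one $4 \times 3$ matrix in \cite[Lemma~1]{SK23}.
The sign condition itself is essentially that of the mixed dominating matrices
studied in commutative algebra~\cite{FS96,FMS97} (see Remark~\ref{rem:dominating}).
Our proofs do not assume any result of these papers.

Solution graphs arise in reconfiguration,
where one asks whether a given solution can be turned into another by small steps that preserve feasibility~\cite{Ito11,N18}.
The complexity of this question has been classified for Boolean satisfiability~\cite{GKMP09,S14}
and for integer linear systems~\cite{KS21}.
When $A$ has no forbidden pattern, our proof produces a shortest sequence of steps by one topological sort.

\section{Preliminaries}\label{section:pre}

We write $[n] := \{1,\dots,n\}$.
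A positive integer $d$ is fixed, and $D := \{0,1,\dots,d\}$.
In what follows, $A = (a_{ij})$ is a matrix in $\mathbb{R}^{[m] \times [n]}$.

\begin{definition}[Solution graph]
For $b \in \mathbb{R}^{[m]}$, let $R(A,b) := \{x \in D^{[n]} : Ax \ge b\}$.
The Hamming distance $\dist(x,y)$ is the number of indices $j$ with $x_j \neq y_j$.
The solution graph $G(A,b)$ has the vertex set $R(A,b)$,
and two vertices $x,y$ are adjacent when $\dist(x,y) = 1$.
\end{definition}

\begin{definition}[Universal connectedness]
We call $A$ universally connected if $G(A,b)$ is connected for every $b \in \mathbb{R}^{[m]}$.
As in~\cite{SK25}, the empty graph counts as connected.
\end{definition}

We split the definition of a forbidden pattern \cite[Definition~6]{SK25} into two steps,
since the first step is useful by itself.

\begin{definition}[Cycle]
A column $j$ links two rows $i,i'$ if $a_{ij} a_{i'j} < 0$.
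A cycle of length $\lambda \ge 2$ in $A$ is a sequence $(i_1,j_1,\dots,i_\lambda,j_\lambda)$
of distinct rows $i_1,\dots,i_\lambda$ and distinct columns $j_1,\dots,j_\lambda$
such that $j_\ell$ links $i_\ell$ and $i_{\ell+1}$ for every $\ell \in [\lambda]$.
Here $i_{\lambda+1} := i_1$.
\end{definition}

\begin{definition}[Forbidden pattern]
A pair $(I,J)$ is a forbidden pattern in $A$ if $I$ and $J$ are the sets of rows and columns
of a cycle $(i_1,j_1,\dots,i_\lambda,j_\lambda)$ such that
$a_{i j_\ell} = 0$ whenever $\ell \in [\lambda]$ and $i \in I \setminus \{i_\ell,i_{\ell+1}\}$.
\end{definition}

We use only one lemma.

\begin{lemma}\label{lem:shortest}
Let $(i_1,j_1,\dots,i_\lambda,j_\lambda)$ be a shortest cycle in $A$,
and let $I$ and $J$ be its sets of rows and columns.
\begin{enumerate}[{\rm (i)}]
\item The pair $(I,J)$ is a forbidden pattern.
\item If a column outside $J$ links two rows in $I$, then $\lambda = 2$.
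\end{enumerate}
In particular, $A$ has a forbidden pattern if and only if it has a cycle.
\end{lemma}
\begin{proof}
(i) Suppose that a column in $J$ has a third non-zero entry in the rows $I$.
After rotating the cycle, this entry is $a_{i_k j_\lambda}$ with $1 < k < \lambda$.
Since $a_{i_1 j_\lambda}$ and $a_{i_\lambda j_\lambda}$ have opposite signs,
$j_\lambda$ links $i_k$ to $i_1$ or to $i_\lambda$.
Accordingly, $(i_1,j_1,\dots,i_k,j_\lambda)$ or $(i_k,j_k,\dots,i_\lambda,j_\lambda)$ is a shorter cycle,
a contradiction.

(ii) The two rows cut the cycle into two arcs, one of which has at most $\lambda/2$ columns.
The new column closes this arc into a cycle.
Hence $\lambda \le \lambda/2 + 1$, that is, $\lambda = 2$.
\end{proof}

\begin{remark}\label{rem:dominating}
\rm
The matrix $A$ has a cycle if and only if some non-empty square submatrix has entries of both signs in every column.
Indeed, a cycle gives such a submatrix.
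Conversely, choosing one linked pair of rows for each column of such a submatrix
gives a multigraph with as many edges as vertices, and this multigraph contains a cycle.
Thus, up to transposition, the absence of forbidden patterns is the property
that Fischer and Shapiro~\cite{FS96} call dominating.
This remark is not used in the proofs.
\end{remark}

We can now state the results.
Theorem~\ref{theorem:necessary} is \cite[Theorem~1]{SK25}.
Theorem~\ref{theorem:sufficient} contains \cite[Theorem~2]{SK25} and extends it to all $m$ and $n$.

\begin{theorem}\label{theorem:necessary}
A universally connected matrix $A \in \mathbb{R}^{[m] \times [n]}$ has no forbidden pattern.
\end{theorem}

\begin{theorem}\label{theorem:sufficient}
Suppose that $A \in \mathbb{R}^{[m] \times [n]}$ has no forbidden pattern.
Then, for all $b \in \mathbb{R}^{[m]}$ and $s,t \in R(A,b)$,
the graph $G(A,b)$ contains a path of length $\dist(s,t)$ from $s$ to $t$.
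In particular, $A$ is universally connected.
\end{theorem}

\section{Proof of Theorem~\ref{theorem:necessary}}\label{section:necessary}

A universally connected matrix remains so when we permute its rows or columns, delete a row, or negate a column.
Indeed, deleting the row $i$ has the same effect as choosing $b_i := -d\sum_{j}|a_{ij}|$.
Negating the column $j$ amounts to the substitution $x_j \mapsto d - x_j$,
which preserves Hamming distances and only translates the right-hand side.

Suppose, for a contradiction, that $A$ is universally connected and has a forbidden pattern.
Take a shortest cycle $(i_1,j_1,\dots,i_\lambda,j_\lambda)$.
Traversing it from $i_1$ in the opposite direction exchanges $j_1$ and $j_\lambda$,
so we may assume that $|a_{i_1 j_1}| \le |a_{i_1 j_\lambda}|$.
Delete the rows outside the cycle, and renumber so that $i_\ell = j_\ell = \ell$ for all $\ell \in [\lambda]$.
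Then negate columns so that the following hold.
\begin{enumerate}[(a)]
\item If $j \le \lambda$, then $a_{jj} < 0$.
\item If $j > \lambda$, then the column $j$ has no positive entry or $a_{1j} < 0$.
\end{enumerate}
To achieve (b), note that a column without entries of both signs can be made non-positive.
If a column $j > \lambda$ has entries of both signs, then there are only two rows by Lemma~\ref{lem:shortest}(ii).
Thus $a_{1j}$ is non-zero and can be made negative.

Let $q \in D^{[n]}$ have its first $\lambda$ coordinates equal to $1$ and the others equal to $0$.
Define
\[
b_i := \min\{0, (Aq)_i\} \qquad (i \in [\lambda]),
\]
so that both the zero vector $\mathbf{0}$ and $q$ belong to $R(A,b)$.
By Lemma~\ref{lem:shortest}(i) and (a), the only non-zero entries of the row $i$ in the first $\lambda$ columns
are $a_{ii} < 0$ and $a_{i,i-1} > 0$, where $a_{1,0}$ means $a_{1\lambda}$.
Hence $(Aq)_i = a_{ii} + a_{i,i-1}$.
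Together with $|a_{11}| \le |a_{1\lambda}|$, this gives
\begin{equation}\label{eq:b}
a_{ii} < b_i \le 0 \quad (i \in [\lambda]), \qquad b_1 = 0.
\end{equation}

Let $K$ be the set of columns having a positive entry, and note that $[\lambda] \subseteq K$.
For every $j \in K$, there is a row $i$ with $a_{ij} < b_i$.
Indeed, by \eqref{eq:b} and (b), we can take $i = j$ if $j \le \lambda$, and $i = 1$ if $j > \lambda$.

For $x \in D^{[n]}$, let $N(x)$ be the number of indices $j \in K$ with $x_j \neq 0$.
Suppose that $N(x) = 1$.
Let $j$ be the index counted by $N(x)$, and take a row $i$ with $a_{ij} < b_i \le 0$.
Since the columns outside $K$ are non-positive and $x_j \ge 1$, we have
\[
(Ax)_i \le a_{ij} x_j \le a_{ij} < b_i .
\]
Thus $N$ never takes the value $1$ on $R(A,b)$.
However, $N(\mathbf{0}) = 0$, $N(q) = \lambda \ge 2$, and $N$ changes by at most one along an edge.
Therefore $G(A,b)$ has no path from $\mathbf{0}$ to $q$, a contradiction. \qed

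\section{Proof of Theorem~\ref{theorem:sufficient}}\label{section:sufficient}

Fix $b \in \mathbb{R}^{[m]}$ and $s,t \in R(A,b)$.
Switching $x_j$ from $s_j$ to $t_j$ changes $(Ax)_i$ by
\[
c_{ij} := a_{ij}(t_j - s_j).
\]
Let $H$ be the directed bipartite graph with a vertex $u_i$ for each row $i$,
a vertex $v_j$ for each column $j$, and the arcs
\[
v_j \to u_i \quad \text{if } c_{ij} > 0, \qquad\qquad
u_i \to v_j \quad \text{if } c_{ij} < 0.
\]
If $u_i \to v_j \to u_{i'}$, then $a_{ij} a_{i'j} (t_j - s_j)^2 = c_{ij} c_{i'j} < 0$,
so $i \neq i'$ and the column $j$ links $i$ and $i'$.
Hence a simple directed cycle in $H$ would give a cycle in $A$.
By Lemma~\ref{lem:shortest}, $A$ has no cycle, so $H$ is acyclic.
Take a topological ordering of $H$, that is, a linear ordering of its vertices in which every arc points forward.

Starting from $s$, switch the variables $x_j$ from $s_j$ to $t_j$ one at a time, in the order of the vertices $v_j$.
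This gives vectors $s = x^0, x^1, \dots, x^n = t$ in $D^{[n]}$.
Fix a row $i$.
We have $c_{ij} \ge 0$ if $v_j$ precedes $u_i$, and $c_{ij} \le 0$ if $v_j$ follows $u_i$.
Thus the sequence $(Ax^0)_i, \dots, (Ax^n)_i$ is first non-decreasing and then non-increasing.
Consequently, for every $k$,
\[
(Ax^k)_i \ge \min\{(As)_i, (At)_i\} \ge b_i .
\]
Hence all the vectors $x^k$ are feasible.
Omitting the steps with $s_j = t_j$, we obtain a path of length $\dist(s,t)$ from $s$ to $t$ in $G(A,b)$. \qed

\begin{example}
\rm
The case analysis in~\cite{SK25} ends with the sign pattern
\[
\begin{pmatrix}
+ & + & 0 \\
+ & - & 0 \\
- & 0 & + \\
- & 0 & -
\end{pmatrix}.
\]
Suppose that $s$ and $t$ differ in all three coordinates.
If $s_1 > t_1$, then $H$ has a path from $v_2$ to $v_1$ through $u_1$ or $u_2$,
and a path from $v_1$ to $v_3$ through $u_3$ or $u_4$.
The variables are therefore switched in the order $2,1,3$, which is the path used in~\cite{SK23,SK25}.
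If $s_1 < t_1$, then the order is $3,1,2$.
\end{example}

\section{Conclusion}

We have shown that a real matrix of any size is universally connected
if and only if it has no forbidden pattern.
This recovers both theorems of Shigenobu and Kamiyama~\cite{SK25} and settles the problem that they left open.
In particular, universal connectedness depends only on the signs of the entries of $A$,
and it does not depend on the positive integer $d$.
Moreover, every non-empty solution graph of a universally connected matrix has diameter at most $n$.

\begin{thebibliography}{99}

\bibitem{FMS97}
K.~G. Fischer, W.~Morris, and J.~Shapiro.
Affine semigroup rings that are complete intersections.
\emph{Proceedings of the American Mathematical Society}, 125(11):3137--3145, 1997.

\bibitem{FS96}
K.~G. Fischer and J.~Shapiro.
Mixed matrices and binomial ideals.
\emph{Journal of Pure and Applied Algebra}, 113:39--54, 1996.

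\bibitem{GKMP09}
P.~Gopalan, P.~G. Kolaitis, E.~Maneva, and C.~H. Papadimitriou.
The connectivity of Boolean satisfiability: Computational and structural dichotomies.
\emph{SIAM Journal on Computing}, 38(6):2330--2355, 2009.

\bibitem{Ito11}
T.~Ito, E.~D. Demaine, N.~J.~A. Harvey, C.~H. Papadimitriou, M.~Sideri, R.~Uehara, and Y.~Uno.
On the complexity of reconfiguration problems.
\emph{Theoretical Computer Science}, 412(12--14):1054--1065, 2011.

\bibitem{KM16}
K.~Kimura and K.~Makino.
Trichotomy for integer linear systems based on their sign patterns.
\emph{Discrete Applied Mathematics}, 200:67--78, 2016.

\bibitem{KS21}
K.~Kimura and A.~Suzuki.
Trichotomy for the reconfiguration problem of integer linear systems.
\emph{Theoretical Computer Science}, 856:88--109, 2021.
Statements are numbered as in arXiv:1911.02786.

\bibitem{N18}
N.~Nishimura.
Introduction to reconfiguration.
\emph{Algorithms}, 11(4):52, 2018.

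\bibitem{S14}
K.~W. Schwerdtfeger.
A computational trichotomy for connectivity of Boolean satisfiability.
\emph{Journal on Satisfiability, Boolean Modeling and Computation}, 8(3--4):173--195, 2014.

\bibitem{SK23}
T.~Shigenobu and N.~Kamiyama.
On connectedness of solutions to integer linear systems.
In \emph{Proceedings of COCOA 2023}, Lecture Notes in Computer Science 14461, pages 421--433, 2023.
Statements are numbered as in arXiv:2411.19516.

\bibitem{SK25}
T.~Shigenobu and N.~Kamiyama.
A necessary condition for connectedness of solutions to integer linear systems.
arXiv:2505.12930, 2025.

\end{thebibliography}

\end{document}
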